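# A Waterbed Effect for Fixed Circular Fields Without Goal Force: Sharp 2D Lower Bounds on the Collision Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular fields steer a robot around obstacles without changing its speed. Becker, Köhler, Haddadin and Müller proved that only a null set of initial states hits a planar point obstacle, and left a rigorous treatment of point clouds open. We determine how much of this guarantee can survive when the obstacle or the robot has positive size. We assume static planar obstacles, a fixed gain, fixed magnetic field vectors and no goal force. The avoidance force then derives from a scalar stream function $\Phi$.

For every Lipschitz, compactly supported $\Phi$ and every compact connected obstacle, a robot arriving on a random line collides with probability at least
$$\frac{\pi}{4}\exp\Big(-\frac1{2\pi}\int|\nabla\Phi|^2\Big)$$
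times that of a robot that does not steer. In this class the bound is optimal at every energy. It follows from a Bode-type integral over the approach directions. For the planner itself, with $m$ points, normalized gain $c$, range $d$ and robot radius $\rho<d$, the factor is at least $\frac\pi4(\rho/d)^{c^2m^2}$. Coincident points attain this up to $e^{O(cm)}$. Finally, from any start position at most $m$ headings of a point robot hit the cloud points, while an explicit positive fraction reaches any given disc that is separated from the cloud, even a disc that the cloud surrounds.

## I. Introduction

Range sensors describe the surroundings of a robot by clouds of points. A reactive planner that works directly on these points needs no surface model and can run at the control rate. However, avoiding the points is not sufficient for safety. The robot must keep a clearance from them and must not slip between neighboring samples of a surface. One may hope that a higher gain or a denser cloud eventually excludes both failures. For circular fields (CFs) with fixed parameters and no goal force, we show that this never happens, and we find the best possible rate at which failures become rare.

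*Related work:* CFs were introduced in [2] and developed further in [3]–[5]. The analysis in [4] concerns single obstacles and ties the avoidance direction to the motion of the robot. Becker et al. [1] allow either direction. They characterize the null set of states that hit one point obstacle and prove robustness under small disturbances. Their argument for point clouds [1, Sec. IV-C] is qualitative, as they point out. Later work extends the planner and its virtual agents [6], [7]. We know of no earlier lower bound on the collision probability of CFs. The obstructions to safety in [8] are topological and do not give such a bound.

The planar CF dynamics are a Gaussian thermostat with a divergence-free field. Wojtkowski [9] identified thermostat trajectories with the geodesics of a Weyl connection. The first integral and the variational equation below express the flatness of that connection, and we claim no novelty for them. Dairbekov and Paternain [10] use an $L^2$ identity to study volume contraction of Anosov thermostats on closed surfaces. The closest result to our energy identity is that of Viklund and Wang [11, Thm. 1.4]. They split the Dirichlet energy of $\Phi$ into the Loewner energy of one flow line of $e^{i\Phi}$ and a remainder. Our identity concerns all rotations of this field together and evaluates their mean contraction. The comparison with sensitivity integrals refers to Bode [12], and the counting step in Theorem 1 adapts Crofton's argument [13].

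*Contribution:* In Section III we derive an exact formula for the mean logarithmic contraction of the paths that leave a point. It yields the main lower bound (Theorem 1). Section IV applies the formula to arbitrary finite clouds and to every start position (Theorem 2). The clearance bound persists under a sufficiently weak goal force. Section V shows that Theorem 1 is exactly optimal among stream functions (Theorem 3) and that the force of [1] attains its exponent for circular clouds (Theorem 4).

*Notation:* We write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf n(\theta)=\mathbf e(\theta+\pi/2)$. The mean over an angle is $\langle\cdot\rangle$. The closed disc with center $p$ and radius $r$ is $B(p,r)$, and $B_R$ is the open disc of radius $R$ about the origin. The Dirichlet form and energy are
$$\mathcal D(f,g)=\frac1{2\pi}\int_{\mathbb R^2}\nabla f\cdot\nabla g,\qquad \mathcal D(f)=\mathcal D(f,f).$$
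Mollification means convolution with a smooth radial probability density $\chi_\eta$ supported in $B(0,\eta)$. It does not increase $\mathcal D(f)$, $\int|\nabla f|$, or the total variation of $\Delta f$.

## II. Circular Field Motion Planner

### A. Circular Field Force

Consider points $p_1,\dots,p_m\in\mathbb R^2$ with magnetic field vectors $(0,0,b_i)$, $b_i=\pm1$, a gain $k>0$ and a range $d>0$. For $\dot x=v\,\mathbf e(\theta)$ with $v>0$, the dynamics of [1, Secs. II-A, III-B] read
$$\ddot x=-k\sum_{i:\,|x-p_i|\le d}b_i\,\frac{\mathbf e(\theta)\cdot(x-p_i)}{|x-p_i|^2}\;\mathbf n(\theta).\tag{1}$$
Solutions are understood in the sense of Carathéodory and end if they reach a cloud point. The speed $v$ is constant. We set $c=k/v^2$ and $N=cm$. A prime denotes the derivative with respect to arclength $s$.

**Lemma 1.** *Let $\Phi_{\rm CF}(x)=c\sum_i b_i\log^+(d/|x-p_i|)$. Along every solution of (1), the angle $\theta-\Phi_{\rm CF}(x)$ is constant.*

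*Proof.* We have $\ddot x=v^2\theta'\mathbf n(\theta)$. The derivative of $\log^+(d/|x-p_i|)$ is $-\mathbf e\cdot(x-p_i)/|x-p_i|^2$ where $|x-p_i|<d$, and zero where $|x-p_i|>d$. For almost every $s$ with $|x-p_i|=d$, both expressions vanish. Hence $\theta'=(\Phi_{\rm CF}(x))'$ almost everywhere. ∎

### B. Setting of the Analysis

We call $\Phi:\mathbb R^2\to\mathbb R$ *admissible* if it is Lipschitz and compactly supported. An *$\alpha$-path* of $\Phi$ is a solution of
$$x'=\mathbf e_\alpha(x):=\mathbf e(\alpha+\Phi(x)).\tag{2}$$
We call $\alpha$ its *label* and write $\mathbf n_\alpha=\mathbf n(\alpha+\Phi)$. The corresponding force is $v^2(\mathbf e\cdot\nabla\Phi)\mathbf n$.

Suppose an admissible $\Phi$ agrees with $\Phi_{\rm CF}$ outside a compact set $K$. By Lemma 1, its paths coincide with the solutions of (1) until they first touch $K$. In particular, if $K$ contains all discs $B(p_i,\rho)$ with $0<\rho<d$, we may use
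$$\Phi_\rho(x)=c\sum_i b_i\log^+\frac{d}{\max(|x-p_i|,\rho)}.$$
Each logarithm has energy $\log(d/\rho)$. The triangle inequality therefore gives
$$E_\rho:=\mathcal D(\Phi_\rho)\le N^2\log(d/\rho).\tag{3}$$

**Remark 1.** The signs $b_i$ and the gain are arbitrary but fixed. Our bounds apply to each virtual agent of [1], [5] under the dynamics (1). They do not cover a selection of agents, or a gain adaptation, that depends on the heading of the robot.

## III. Lower Bound on the Collision Probability

### A. Preliminaries

Let $\Phi$ be admissible with support in $B_R$. We first show that no path is trapped.

**Lemma 2.** *No path is closed. A path that meets $B_R$ does so in a single arc of length at most $\pi R+\frac12\int|\nabla\Phi|$. Before and after this arc, an $\alpha$-path is straight with direction $\mathbf e(\alpha)$.*

*Proof.* A closed orbit of a planar vector field encloses a zero, and $\mathbf e_\alpha$ has none. By the Poincaré–Bendixson theorem, every half-orbit is unbounded. A path that leaves $B_R$ continues straight and does not return.

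The arc cuts $B_R$ into two parts, whose outer normals along the arc are $\pm\mathbf n_\alpha$. Apply the divergence theorem to $\pm\mathbf n_\alpha$ on these parts, use $|\operatorname{div}\mathbf n_\alpha|\le|\nabla\Phi|$, and add. Twice the length is then at most $2\pi R+\int|\nabla\Phi|$. ∎

The $\alpha$-path through $x$ arrives along a line $\{y:\mathbf n(\alpha)\cdot y=h\}$. We denote this *offset* by $h_\alpha(x)$. By Gronwall's inequality it is jointly continuous in $\alpha$, $x$ and $\Phi$, where $\Phi$ carries the uniform norm and has support in $B_R$. Moreover,
$$|h_\alpha(x)-\mathbf n(\alpha)\cdot x|\le2R,\tag{4}$$
since the two terms are either equal or both in $[-R,R]$.

Let $K\subset B_R$ be compact and connected, with more than one point. The colliding offsets in direction $\alpha$ form an interval of length
$$w(\alpha)=\max_Kh_\alpha-\min_Kh_\alpha .$$
If the direction is uniformly distributed and the offset is uniform in $[-R,R]$, the collision probability is $P=\langle w\rangle/(2R)$. We write $w_0$ and $P_0$ for the values at $\Phi=0$. Thus $w_0$ is the ordinary width of $K$, and $P/P_0$ does not depend on $R$.

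For smooth $\Phi$, define
$$\lambda(q,\beta)=\int_0^\infty(\mathbf n_\beta\cdot\nabla\Phi)(x(s))\,\mathrm ds,$$
where $x$ is the $\beta$-path with $x(0)=q$. This quantity measures the sensitivity of the offset.

**Lemma 3.** *For smooth admissible $\Phi$, we have $\nabla h_\alpha(q)=\exp(\lambda(q,\alpha+\pi))\,\mathbf n_\alpha(q)$.*

*Proof.* The function $h_\alpha$ is smooth and constant on $\alpha$-paths. Hence $\nabla h_\alpha=g\,\mathbf n_\alpha$, with $g=1$ on the incoming lines. A gradient has zero curl, so $\operatorname{div}(g\,\mathbf e_\alpha)=0$. Along a path this reads $g'=-g\,\mathbf n_\alpha\cdot\nabla\Phi$. Integrate up to $q$, and note that the reversed path has label $\alpha+\pi$ and normal $-\mathbf n_\alpha$. ∎

### B. Auxiliary Dynamics

Let $\Phi$ be smooth and admissible, and fix $q\in\mathbb R^2$. Let $X(s,\beta)$ be the $\beta$-path that starts at $q$. We call this family the *fan* at $q$. Along it we write $\theta=\beta+\Phi(X)$, $\mathbf e=\mathbf e(\theta)$, $\mathbf n=\mathbf n(\theta)$, and
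$$\sigma=\mathbf n\cdot\nabla\Phi,\qquad J=\mathbf n\cdot\partial_\beta X.$$
Equation (2) gives $(\partial_\beta X)'=(1+\nabla\Phi\cdot\partial_\beta X)\mathbf n$ and $\mathbf n'=-(\mathbf e\cdot\nabla\Phi)\mathbf e$. The tangential terms in $J'$ cancel, so
$$J'=1+\sigma J,\qquad J(s)=\int_0^s\exp\Big(\int_t^s\sigma\Big)\mathrm dt>0\quad(s>0).\tag{5}$$
Let $(r,\varphi)$ be polar coordinates about $q$. The next lemma shows that the fan is a second coordinate system.

**Lemma 4.** *The map $X$ is a diffeomorphism from $(0,\infty)\times(\mathbb R/2\pi\mathbb Z)$ onto $\mathbb R^2\setminus\{q\}$. Its area element is $J\,\mathrm ds\,\mathrm d\beta$, and $\nabla\beta=\mathbf n/J$. Sufficiently small and sufficiently large circles about $q$ are crossed once by each path of the fan, and $J/r\to1$ uniformly as $r\to0$ or $r\to\infty$. The angles*
$$u_q=\theta-\varphi,\qquad a_q=\beta-\varphi$$
*have bounded, Lipschitz, real-valued versions of finite energy with $u_q(q)=0$ and $\Phi=u_q-a_q$.*

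*Proof.* No path returns to $q$, and the Jacobian determinant of $X$ is $J>0$. Near $s=0$ we have $X=q+sY(s,\beta)$, where $Y$ is smooth and $Y(0,\beta)=\mathbf e(\beta+\Phi(q))$. By Lemma 2, for all large $s$ we have $X=q+s\,\mathbf e(\beta)+Z(\beta)$ with $Z$ smooth.

Thus $X$ is a proper local diffeomorphism onto the punctured plane, hence a covering. For small $s$, the curve $X(s,\cdot)$ winds once around $q$, so the covering has one sheet. The formula for $\nabla\beta$ follows from $\nabla\beta\cdot\mathbf e=0$ and $\nabla\beta\cdot\partial_\beta X=1$. The two expansions give the statements on circles and on $J/r$.

The angle $\theta-\varphi$ extends by zero to $s=0$, which defines its real version. The first expansion shows that $u_q$ is smooth in $(r,\varphi)$ up to $r=0$, where it vanishes. So its gradient is bounded near $q$. The second shows that $a_q$ is smooth in $(1/r,\varphi)$ up to $1/r=0$, where it is constant. So both gradients are $O(r^{-2})$ at infinity. ∎

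The key observation is that the decomposition $\Phi=u_q-a_q$ is orthogonal, although both parts depend nonlinearly on $\Phi$.

**Lemma 5.** *For smooth admissible $\Phi$ and every $q$,*
$$\mathcal D(\Phi)=\mathcal D(u_q)+\mathcal D(a_q),\qquad \langle\lambda(q,\cdot)\rangle=\mathcal D(\Phi,a_q)=-\mathcal D(a_q).\tag{6}$$

*Proof.* We integrate $\nabla\theta\cdot\nabla\beta$ in two ways over the annulus $\Omega=\{r_1<r<r_2\}$, with $r_1\to0$ and $r_2\to\infty$. By Lemma 4 and (5),
$$\nabla\theta\cdot\nabla\beta=\frac1{J^2}+\frac\sigma J=\frac{J'}{J^2}.$$
In fan coordinates we therefore obtain
$$\int_\Omega\nabla\theta\cdot\nabla\beta=\int_0^{2\pi}\big[\log J\big]_{r=r_1}^{r=r_2}\,\mathrm d\beta=2\pi\log\frac{r_2}{r_1}+o(1).$$
In polar coordinates, $\nabla\varphi\cdot\nabla f=r^{-2}\partial_\varphi f$ integrates to zero for every single-valued $f$. Inserting $\theta=\varphi+u_q$ and $\beta=\varphi+a_q$ gives
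$$\int_\Omega\nabla\theta\cdot\nabla\beta=2\pi\log\frac{r_2}{r_1}+\int_\Omega\nabla u_q\cdot\nabla a_q.$$
Hence $\mathcal D(u_q,a_q)=0$. This proves the first identity and $\mathcal D(\Phi,a_q)=-\mathcal D(a_q)$. Finally,
$$\int_0^{2\pi}\lambda(q,\beta)\,\mathrm d\beta=\int_{\mathbb R^2}\frac\sigma J=\int_{\mathbb R^2}\nabla\Phi\cdot\nabla\beta=\int_{\mathbb R^2}\nabla\Phi\cdot\nabla a_q.\qquad∎$$

### C. The Waterbed Inequality

We now pass from a single point to an obstacle of finite size.

**Theorem 1.** *For every admissible $\Phi$ and every compact connected $K$ with more than one point,*
$$\langle\log w\rangle\ \ge\ \log\frac{\operatorname{diam}K}{2}-\mathcal D(\Phi),\tag{7}$$
$$P\ \ge\ \frac\pi4\,e^{-\mathcal D(\Phi)}\,P_0.\tag{8}$$

*Proof.* We prove (7) and (8) for smooth $\Phi$ in Parts I and II, and remove the smoothness in Part III. Put $E=\mathcal D(\Phi)$. Lemmas 3 and 5 and the identity $\langle\log|\sin|\rangle=-\log2$ show that
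$$\big\langle\log|\nabla h_\alpha(y)\cdot\mathbf t|\big\rangle\ge-E-\log2\tag{9}$$
for every point $y$ and unit vector $\mathbf t$, with the mean taken over $\alpha$. Along a $\beta$-path, Lemma 3 also gives
$$h_\alpha'=\exp(\lambda(x,\alpha+\pi))\sin(\beta-\alpha).\tag{10}$$
Hence every offset function is monotone along every path.

**Part I.** Choose two points of $K$ at distance $\operatorname{diam}K$. By Lemma 4 they are joined by a path, of some length $\ell\ge\operatorname{diam}K$. Monotonicity gives $w(\alpha)\ge\int_0^\ell|h_\alpha'|\,\mathrm ds$. By Jensen's inequality,
$$\log w(\alpha)\ge\log\ell+\frac1\ell\int_0^\ell\log|h'_\alpha|\,\mathrm ds.$$
Averaging over $\alpha$ and using (9) proves (7).

**Part II.** We enclose $K$ in polygons whose sides are paths. For $j\ge1$, let $\Lambda_j$ be the finite set of multiples of $2^{-j}\pi$ modulo $2\pi$, and put
$$C_j=\{x:\operatorname{dist}(h_\gamma(x),h_\gamma(K))\le1/j\ \text{ for all }\gamma\in\Lambda_j\}.$$
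By (4), $C_j$ is compact. It contains $K$ in its interior. By monotonicity, its intersection with any path is connected. At each boundary point some constraint is active, so $\partial C_j$ is a finite union of compact arcs of paths. Let $\ell_j$ be its length and $\mathbf t$ its unit tangent. Let $w_j(\alpha)$ be the oscillation of $h_\alpha$ on $C_j$.

If $\alpha\notin\Lambda_j$, then by (10) every $h_\gamma$ with $\gamma\in\Lambda_j$ is strictly monotone along $\alpha$-paths. Each $\alpha$-path therefore meets $\partial C_j$ at most twice. On the other hand, each straight line that meets $K$ meets $\partial C_j$ at least twice. Counting preimages gives
$$\int_{\partial C_j}|\nabla h_\alpha\cdot\mathbf t|\le2w_j(\alpha),\qquad\int_{\partial C_j}|\mathbf n(\alpha)\cdot\mathbf t|\ge2w_0(\alpha).$$
We average over $\alpha$. By (9) and Jensen's inequality, the first integrand has mean at least $e^{-E}/2$. The second has mean $2/\pi$. Thus
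$$\langle w_j\rangle\ge\tfrac14e^{-E}\ell_j\ge\tfrac\pi4e^{-E}\langle w_0\rangle.$$
The compact sets $C_j$ decrease. On their intersection, $h_\alpha(x)\in h_\alpha(K)$ holds for a dense set of $\alpha$, and by continuity for all $\alpha$. Hence $w_j\downarrow w$, and (8) follows by dominated convergence.

**Part III.** Mollify $\Phi$. The energies do not increase. The widths converge pointwise and are bounded by $2R$. So (8) passes to the limit by dominated convergence, and (7) by the reverse Fatou lemma. ∎

For a wall, that is, a segment, we have $\langle\log w_0\rangle=\log(\operatorname{diam}K/2)$. Then (7) becomes
$$\int_0^{2\pi}\log\frac{w(\alpha)}{w_0(\alpha)}\,\mathrm d\alpha\ \ge\ -\int_{\mathbb R^2}|\nabla\Phi|^2.\tag{11}$$
This has the form of a sensitivity integral. Once the energy budget is used up, better protection from some directions must be paid for in others.

## IV. Point Cloud Obstacles

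### A. Robot of Positive Radius

A robot of radius $\rho$ must keep its center outside the discs $B(p_i,\rho)$.

**Corollary 1.** *Let a compact set $K$ contain all discs $B(p_i,\rho)$, where $0<\rho<d$. Let $P_0$ be the straight-line collision probability of any connected component of $K$. For every placement of the points and every fixed choice of signs, the probability $P$ that (1) hits $K$ satisfies*
$$P\ge\frac\pi4e^{-E_\rho}P_0\ge\frac\pi4\Big(\frac\rho d\Big)^{N^2}P_0.$$

*Proof.* If a path of $\Phi_\rho$ meets the component, the corresponding solution of (1) meets $K$. Apply (8) and (3). ∎

If the gain is scaled by $1/m$ to keep the force bounded, then $N$ is fixed. In that case the last bound does not decrease with denser sampling.

### B. Arbitrary Start Positions

A prescribed start position requires bounds for individual labels. These are available because the CF kernel is harmonic except at its center and on its cutoff circle:
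$$\Delta\log^+\frac d{|x-p|}=2\pi(\omega_p-\delta_p),\tag{12}$$
where $\omega_p$ is the uniform probability measure on $\partial B(p,d)$. For the kernel of $\Phi_\rho$, the mass $\delta_p$ is spread over $\partial B(p,\rho)$. Put $M(\Phi)=\frac12\int|\Delta\Phi|$. Every mollification $\Phi$ of $\Phi_{\rm CF}$ or $\Phi_\rho$ then satisfies
$$M(\Phi)\le2\pi N,\qquad\int|\nabla\Phi|\le2\pi Nd.\tag{13}$$

**Lemma 6.** *Let $\Phi$ be smooth with support in $B_R$, and let $M=M(\Phi)$. For all $y$ and $\beta$,*
$$|\lambda(y,\beta)+\mathcal D(a_y)|\le M.\tag{14}$$
*Suppose further that $B(q,r)\subset B_R$, that $\mathcal D(a_y)\le Q$ for all $y\in B(q,r)$, and that $L\ge\pi R+\frac12\int|\nabla\Phi|$. Then, from every $x_0\in B_R$, a fraction of at least $\frac r{\pi L}e^{-Q-2M}$ of the headings reaches $B(q,r)$ within length $L$.*

*Proof.* Let $S$ be the sector between the paths with labels $\beta_1<\beta_2$ in the fan at $y$. The divergence theorem gives $\lambda(y,\beta_2)-\lambda(y,\beta_1)=\int_S\Delta\Phi$. Since $\int_{\mathbb R^2}\Delta\Phi=0$, this is at most $M$ in absolute value. Together with (6), this proves (14).

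For the second claim we may assume $x_0\notin B(q,r)$. Use the fan at $x_0$, and let $y=X(s,\beta)\in B(q,r)$. Lemma 2 gives $s\le L$. For $t\le s$, (14) gives
$$\int_t^s\sigma=\lambda(X(t,\beta),\beta)-\lambda(y,\beta)\le Q+2M.$$
By (5), $|\nabla\beta|=1/J\ge e^{-Q-2M}/L$ on $B(q,r)$. Follow the unit field $\mathbf n$ from $q$ for length $r$ in both directions. This curve stays in $B(q,r)$. Along it the label increases by at least $2re^{-Q-2M}/L$, a number below $2\pi$. Headings at $x_0$ and labels differ by a constant, so division by $2\pi$ proves the claim. ∎

For a point robot we cannot truncate the singularities, and $\mathcal D(\Phi_{\rm CF})$ is in general infinite. However, the part $a_y$ has bounded energy.

**Lemma 7.** *Let $\Phi=\Phi_{\rm CF}*\chi_\eta$. If $y$ has distance at least $r$ from the cloud and $\eta<r\le d$, then*
$$\mathcal D(a_y)\le N^2\log\frac{4d}{r-\eta}+\pi N.$$

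The proof is given in Appendix A.

**Theorem 2.** *Consider (1) with an arbitrary cloud and fixed signs. Let $B_R$ contain all discs $B(p_i,d)$ and a start position $x_0$ that is not a cloud point. Put $L=\pi(R+Nd)$, and let the initial heading be uniformly distributed.*

*(a) For $0<\rho<d$, the robot comes within distance $\rho$ of the cloud with probability at least*
$$\frac\rho{\pi L}\,e^{-E_\rho-4\pi N}.$$

*(b) At most $m$ headings lead into a cloud point.*

*(c) Let $B(q,r)\subset B_R$ with $0<r\le d$ and $|q-p_i|\ge2r$ for all $i$. The robot reaches $B(q,r)$ without touching a cloud point with probability at least*
$$\frac r{\pi L}\Big(\frac r{4d}\Big)^{N^2}e^{-5\pi N}.$$

*Proof.* **Part (a).** Mollify $\Phi_\rho$ along a sequence $\eta\to0$. Apply Lemma 6 to $B(p_1,\rho)$, with $Q=E_\rho$ by (6) and the bounds (13). The headings that succeed for infinitely many $\eta$ have at least the stated probability, by the reverse Fatou lemma. For each of them, Gronwall's inequality shows that the path of $\Phi_\rho$ reaches $B(p_1,\rho)$ within length $L$. The solution of (1) follows this path until it first comes within $\rho$ of the cloud.

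**Part (b).** Away from the cloud, $\Phi_{\rm CF}$ is locally Lipschitz and its mollifications converge locally uniformly. Their paths thus converge to the solution of (1) on every compact interval on which that solution avoids the cloud.

Suppose two headings at angular distance $\delta>0$ both lead into $p_i$. Choose $r_0\le d$ such that $x_0$ has distance at least $2r_0$ from the cloud, and let $0<\epsilon<r_0$. For small $\eta$, both mollified paths cross all circles about $p_i$ with radius $t\in(\epsilon,r_0)$. On each of these circles, the label of the fan at $x_0$ varies by at least $\delta$. The Cauchy–Schwarz inequality on each circle gives the Courant–Lebesgue estimate
$$\int_{B(p_i,r_0)}|\nabla\beta|^2\ge\frac{\delta^2}{2\pi}\log\frac{r_0}\epsilon.$$
Since $\beta=\varphi+a_{x_0}$, Lemma 7 bounds the left side uniformly for small $\eta$. This is a contradiction for small $\epsilon$. Hence each point is hit by at most one heading.

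**Part (c).** Argue as in Part (a) with the mollifications of $\Phi_{\rm CF}$ and the disc $B(q,r)$, taking $Q$ from Lemma 7. By Part (b), the paths converge on $[0,L]$ for all but finitely many headings. ∎

Part (c) applies to a small disc inside a solid obstacle whose boundary is sampled by the cloud. However dense the sampling, a set of headings of positive measure passes between the samples.

### C. Disturbances and Goal Force

In [1], the goal force is treated as a bounded disturbance. The clearance bound is robust in the same sense.

**Proposition 1.** *In Theorem 2(a), let $\rho'>\rho$. There is $z_{\max}>0$ such that, under any additional force with $|z(t)|\le z_{\max}$, the robot comes within $\rho'$ of the cloud with at least the probability stated there.*

*Proof.* Take a heading whose undisturbed path comes within $\rho$ of the cloud by time $L/v$. Suppose the disturbed robot keeps a distance above $\rho'$ until then. Its speed $\tilde v$ satisfies $|\tilde v-v|\le z_{\max}L/v$, and the computation of Lemma 1 gives
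$$\frac{\mathrm d}{\mathrm dt}(\theta-\Phi_\rho)=\Big(\frac{v^2}{\tilde v^2}-1\Big)\frac{\mathrm d\Phi_\rho}{\mathrm dt}+\frac{z\cdot\mathbf n}{\tilde v}=O(z_{\max}).$$
By Gronwall's inequality, the robot stays within $O(z_{\max})$ of the path of $\Phi_\rho$, uniformly in the heading. This is a contradiction for small $z_{\max}$. ∎

The goal force of [1, Sec. IV-D] has norm at most $2k_{\rm v}\dot x_{\max}$, where $k_{\rm v}$ is the velocity gain and $\dot x_{\max}$ the speed limit. It is therefore covered for small $k_{\rm v}$. The threshold depends on the cloud, and we make no claim for strong goal forces.

## V. Tightness of the Bounds

### A. General Stream Functions

The following construction approaches every smooth profile that gives equality in (11).

**Theorem 3.** *Let $K$ be compact and connected, let $E\ge0$, and let $f$ be smooth and $2\pi$-periodic with $\langle f\rangle=-E$. There are smooth admissible $\Phi_T$, with supports growing in $T$, such that as $T\to\infty$*
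$$\mathcal D(\Phi_T)\to E,\qquad w(\alpha)=\big(e^{f(\alpha)}+o(1)\big)\,w_0(\alpha)\quad\text{uniformly in }\alpha.$$
*Consequently, for a wall, neither (7) nor (8) can be improved at any energy.*

*Proof.* Write $x=e^t\mathbf e(\phi)$. Choose $A_1\in C_c^\infty(1,2)$ with $\int (A_1')^2=E$, and $A_2\in C_c^\infty(2,3)$ with $\int A_2=1$. Let $G$ be periodic with $G'(\beta)=E+f(\beta-\pi)$. Set
$$\Phi_T=\sqrt T\,A_1(t/T)+T^{-1}A_2(t/T)\,G(\phi).$$
Its energy is $E+O(1/T)$, and it vanishes for $|x|\le e^T$.

Consider the $\beta$-path from a point $q$ in a fixed disc that contains $K$, and put $\psi=\theta-\phi$. At $t=T$ we have $\psi=O(e^{-T})$. While $|\psi|<\pi/2$, we can use $t$ as the independent variable:
$$\frac{\mathrm d\psi}{\mathrm dt}=\partial_t\Phi_T-(1-\partial_\phi\Phi_T)\tan\psi,\qquad \sigma\,\mathrm ds=(\partial_\phi\Phi_T-\partial_t\Phi_T\tan\psi)\,\mathrm dt.$$
Here $\partial_t\Phi_T=O(T^{-1/2})$ and $\partial_\phi\Phi_T=O(1/T)$. So an interval $|\psi|\le CT^{-1/2}$ is forward invariant for large $T$.

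On $[T,2T]$ we substitute $\tan\psi=\partial_t\Phi_T-\mathrm d\psi/\mathrm dt$ and integrate by parts. The contribution to $\lambda$ is
$$-E-\int_T^{2T}\psi\,\partial_t^2\Phi_T\,\mathrm dt=-E+O(1/T).$$
On $[2T,3T]$ we have $\phi=\beta+\Phi_T-\psi=\beta+o(1)$ and $\partial_t\Phi_T=O(T^{-2})$. The contribution is $G'(\beta)+o(1)$.

Hence $\lambda(q,\alpha+\pi)\to f(\alpha)$ uniformly. By Lemma 3, $\nabla h_\alpha=(e^{f(\alpha)}+o(1))\,\mathbf n(\alpha)$ on the disc, which proves the first claim.

For a horizontal wall of length $\ell$, we have $w_0=\ell|\sin\alpha|$. Put $g_\delta=\frac12\log(\sin^2\alpha+\delta)$ and $f=-E+\langle g_\delta\rangle-g_\delta$. As $\delta\to0$,
$$\langle e^fw_0\rangle\to\frac\ell2e^{-E}=\frac\pi4e^{-E}\langle w_0\rangle.$$
Thus (8) is sharp. Since $\langle\log w\rangle\le\log\langle w\rangle$, so is (7). ∎

### B. Circular Point Clouds

The fields in Theorem 3 are not of the form (1). We now show that the planner itself attains the exponent. By (6), the loss in our estimate of the mean of $\lambda$ is $\mathcal D(u_q)$. The next lemma controls $u_q$ for nearly radial fields.

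**Lemma 8.** *Let $\Phi$ be smooth and admissible, and let $|q|<t$. If $\Phi$ has total variation $V$ on the circle $|x|=t$, then $|u_q|\le3\pi+2V$ on that circle.*

The proof is given in Appendix B.

**Theorem 4.** *Consider (1) with $m$ equally spaced points on the circle $|x|=r_0$ and all $b_i=1$. Let $K=B(0,r_1)$, where $0\le r_0<r_1<r_0+d$, and put $\rho=r_1-r_0$.*

*(a) If $r_0=0$, so that the points coincide, then*
$$\frac\pi4\Big(\frac\rho d\Big)^{N^2}\le\frac P{P_0}\le e^{14\pi N}\Big(\frac\rho d\Big)^{N^2}.$$

*(b) For fixed $r_0,r_1,c,d$ and $m\to\infty$, we have $\log(P/P_0)=-\kappa m^2+O(m)$, where*
$$\kappa=\int_{r_1}^\infty t\,U'(t)^2\,\mathrm dt>0,\qquad U(t)=c\,\Big\langle\log^+\frac d{|t\,\mathbf e(0)-r_0\mathbf e(\cdot)|}\Big\rangle.$$

*In both cases the lower bound is an instance of (8).*

*Proof.* **Part I.** Let $\zeta$ be $\Phi_\rho$ minus its average over rotations about the origin. Let $g$ be the kernel of $\Phi_\rho$, and fix $x\ne0$. The function $\vartheta\mapsto\nabla g(x-r_0\mathbf e(\vartheta))$ has a bounded derivative apart from at most four bounded jumps. Its total variation is thus bounded uniformly in $x$.

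A sum over $m$ equally spaced angles differs from $m$ times the mean by at most this variation. Hence $\nabla\zeta=O(1)$, uniformly in $m$. Since $\zeta$ is supported in a fixed disc, $\sup|\zeta|$ and $\mathcal D(\zeta)$ are also $O(1)$. Moreover, every mollification of $\Phi_\rho$ has variation at most some $V=O(1)$ on every circle about the origin. For $r_0=0$ we have $\zeta=0$ and $V=0$.

Put $\Psi(x)=mU(\max(|x|,r_1))$, so that $\mathcal D(\Psi)=\kappa m^2$. We have $\kappa>0$ because $U(r_1)>0$ and $U$ vanishes for large $t$. The admissible function $\Psi+\zeta$ agrees with $\Phi_{\rm CF}$ outside $K$ and has energy $\kappa m^2+O(m)$. For $r_0=0$ its energy is exactly $\kappa m^2=N^2\log(d/\rho)$. Inequality (8) gives both lower bounds.

**Part II.** Outside $K$, the measure $\Delta\Psi$ is nonnegative with mass at most $2\pi N$, by (12). The rest of $\Delta\Psi$ is uniform on $\partial K$, and its total mass is zero. So its total variation is at most $4\pi N$.

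Consider the mollifications of $\Phi_\rho$, and let $|q|<r_1$. Since $a_q=u_q-\Phi_\rho*\chi_\eta$, Lemma 8 gives
$$|a_q+\Psi|\le W+o(1)\quad\text{on }|x|\ge r_1,\qquad W=3\pi+2V+\sup|\zeta|,$$
as $\eta\to0$, uniformly in $q$. Integrating by parts against $\Delta\Psi$, we obtain
$$\mathcal D(a_q)\ge\mathcal D(\Psi)-2\mathcal D(a_q+\Psi,\Psi)\ge\kappa m^2-4NW-o(1).$$
By (14) and Lemma 3,
$$|\nabla h_\alpha|\le\exp\big(-\kappa m^2+4NW+2\pi N+o(1)\big)\quad\text{on }K.$$
Since $w\le2r_1\max_K|\nabla h_\alpha|$ and $w_0=2r_1$, both upper bounds follow as $\eta\to0$. For $r_0=0$ we use $W=3\pi$. ∎

In (a), take a single point and let $N\to0$ with $N^2\log(d/\rho)=E$ fixed. Then $P/P_0\le(1+o(1))e^{-E}$. So at every energy $E>0$, the force of [1] comes asymptotically within a factor $4/\pi$ of the universal bound (8).

## VI. Conclusion

For planar circular fields with fixed parameters and no goal force, the null-set guarantee of [1] extends to the points of any finite cloud. It does not extend to a positive clearance or to a solid obstacle that the cloud samples. For a connected obstacle, steering reduces the collision probability at most by the factor $\frac\pi4e^{-\mathcal D(\Phi)}$. This factor is optimal among admissible stream functions, and circular clouds attain its exponent. A guarantee for almost all initial states therefore requires a mechanism outside this class, such as a heading-dependent choice of the avoidance direction or a repulsive force. Corresponding bounds for strong goal forces and for three dimensions remain open.

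## Appendix

### A. Proof of Lemma 7

Write $I(\mu)=\iint\log(1/|x-x'|)\,\mathrm d\mu(x)\,\mathrm d\mu(x')$. We use two classical facts.

1. A compact connected set of diameter at least $r'$ has logarithmic capacity at least $r'/4$. It therefore carries a probability measure $\mu$ with $I(\mu)\le\log(4/r')$ [14, Thm. 5.3.2].
2. Let $\nu$ be the difference of two compactly supported probability measures of finite energy. Its logarithmic potential $\Pi$ satisfies $-\Delta\Pi=2\pi\nu$ and $\mathcal D(\Pi)=I(\nu)$ [15, Ch. I]. Hence $|\int a\,\mathrm d\nu|\le\sqrt{\mathcal D(a)I(\nu)}$ for bounded Lipschitz $a$ of finite energy.

Put $a=a_y$, $r'=r-\eta$ and $\ell=\log(4d/r')$. Let $p$ be within $\eta$ of a cloud point, so that $|p-y|\ge r'$. Follow the path of the fan at $y$ forward from $p$ until it reaches $\partial B(p,r')$, and call this arc $\Gamma$.

On $\Gamma$ the label is constant, and $\varphi$ differs from $\varphi(p)$ by at most $\pi/2$. Thus $|a-a(p)|\le\pi/2$ on $\Gamma$. Choose $\mu$ on $\Gamma$ as in the first fact. The potential of $\omega_p$ equals $\log(1/d)$ on $B(p,d)$, which contains $\Gamma$. Hence $I(\mu-\omega_p)=I(\mu)+\log d\le\ell$, and the second fact gives
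$$\Big|a(p)-\int a\,\mathrm d\omega_p\Big|\le\frac\pi2+\sqrt{\ell\,\mathcal D(a)}.$$
By (6) and (12),
$$\mathcal D(a)=-\mathcal D(\Phi,a)=-c\sum_ib_i\int\chi_\eta(p-p_i)\Big(a(p)-\int a\,\mathrm d\omega_p\Big)\mathrm dp.$$
Therefore
$$\mathcal D(a)\le\frac{\pi N}2+N\sqrt{\ell\,\mathcal D(a)}\le\frac{\pi N}2+\frac{N^2\ell}2+\frac{\mathcal D(a)}2.$$
Since $\mathcal D(a)$ is finite, the claim follows. ∎

### B. Proof of Lemma 8

We first bound $u_q$ at one point of the circle and then bound its oscillation.

**Part I.** We use Hopf's secant argument. Let $\gamma$ be a path of the fan at $q$, and let $s_1$ be its first time on the circle. The arc is simple. So the direction of the chord from $\gamma(s)$ to $\gamma(\tilde s)$, extended by the tangent when $s=\tilde s$, has a continuous real lift $\Theta(s,\tilde s)$ on $0\le s\le\tilde s\le s_1$. By the definition of $u_q$,
$$u_q(\gamma(s_1))=\Theta(s_1,s_1)-\Theta(0,s_1).$$
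All chords that end at $\gamma(s_1)$ start inside the disc, so their directions lie in one closed half circle. Hence $|u_q(\gamma(s_1))|\le\pi$.

**Part II.** Parametrize the circle by $t\,\mathbf e(\phi)$. Since $q$ is inside, we may take $|\varphi-\phi|<\pi/2$. The periodic function $\psi=u_q+\varphi-\phi-\pi/2$ is the angle from the tangent of the circle to the heading. From $\nabla\theta=\mathbf n/J+\nabla\Phi$ we get
$$\frac{\mathrm d\psi}{\mathrm d\phi}=-\frac{t\sin\psi}J+\partial_\phi\Phi-1.$$
This is at most $|\partial_\phi\Phi|$ wherever $\sin\psi\ge0$.

Let $F$ be a primitive of the indicator function of $\{\sin\ge0\}$. Then $F(\psi)$ is periodic with derivative at most $|\partial_\phi\Phi|$ almost everywhere, so its oscillation is at most $V$. Over an interval of length $\ell$, the function $F$ grows by at least $(\ell-\pi)/2$. Hence $\psi$ has oscillation at most $\pi+2V$, and $u_q$ has oscillation at most $2\pi+2V$. Together with Part I, this proves the lemma. ∎

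## References

[1] M. Becker, J. Köhler, S. Haddadin, and M. A. Müller, "Motion planning using reactive circular fields: A 2-D analysis of collision avoidance and goal convergence," *IEEE Trans. Autom. Control*, vol. 69, pp. 1552–1567, 2024. arXiv:2210.16106.

[2] L. Singh, H. Stephanou, and J. Wen, "Real-time robot motion control with circulatory fields," in *Proc. IEEE Int. Conf. Robot. Autom.*, 1996, pp. 2737–2742.

[3] S. Haddadin, R. Belder, and A. Albu-Schäffer, "Dynamic motion planning for robots in partially unknown environments," *IFAC Proc. Vol.*, vol. 44, no. 1, pp. 6842–6850, 2011.

[4] A. Ataka, H.-K. Lam, and K. Althoefer, "Magnetic-field-inspired navigation for robots in complex and unknown environments," *Front. Robot. AI*, vol. 9, 2022.

[5] M. Becker, T. Lilge, M. A. Müller, and S. Haddadin, "Circular fields and predictive multi-agents for online global trajectory planning," *IEEE Robot. Autom. Lett.*, vol. 6, no. 2, pp. 2618–2625, 2021.

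[6] M. Becker, P. Caspers, T. Hattendorf, T. Lilge, S. Haddadin, and M. A. Müller, "Informed circular fields for global reactive obstacle avoidance of robotic manipulators," arXiv:2212.05815.

[7] T. Bishnoi, R. Laha, T. Löw, J. A. Chandy, L. F. C. Figueredo, and S. Haddadin, "G-MAPP: GPU-accelerated multi-agent planning and perception for reactive motion generation," arXiv:2606.12579.

[8] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215.

[9] M. P. Wojtkowski, "W-flows on Weyl manifolds and Gaussian thermostats," *J. Math. Pures Appl.*, vol. 79, pp. 953–974, 2000.

[10] N. S. Dairbekov and G. P. Paternain, "Entropy production in Gaussian thermostats," arXiv:math/0601039.

[11] F. Viklund and Y. Wang, "Interplay between Loewner and Dirichlet energies via conformal welding and flow-lines," arXiv:1903.08525.

[12] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

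[13] L. A. Santaló, *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[15] N. S. Landkof, *Foundations of Modern Potential Theory*. Springer, 1972.
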